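# The Long-Run Size of δ-Location Sets and the Error of Continual Location Release

Claude

*Autonomous unpublished manuscript*

## Abstract

In the location release framework of Xiao and Xiong, the noise at each timestamp is calibrated to the δ-location set, a smallest set of cells with prior probability at least $1-\delta$. That prior is itself computed from the earlier noisy releases. A larger set causes more noise, and more noise can cause a larger set. We ask whether this feedback loop is stable, and at what scale it operates.

We answer both questions for every diffusive Markov mobility model, for $\epsilon\le1$ and all sufficiently small $\delta$. First, every $\epsilon$-differentially private policy leaves a δ-location set of width $\Omega(\log(1/\delta)/\epsilon)$. Second, the framework attains this bound uniformly in time, with either the planar isotropic or the Laplace mechanism. Third, the released location has long-run error $\Theta(\log(1/\delta)/\epsilon^2)$, while a recipient who filters the releases has error $\Theta(\sqrt{\log(1/\delta)}/\epsilon)$, the square root of the former.

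## 1 Introduction

A phone that shares its position does so repeatedly, and each report helps to predict the next position. Xiao and Xiong [1] built a privacy framework around this fact. At each timestamp it computes the observer's prior and collects the most probable cells into a *δ-location set*. A true location outside the set is replaced by the nearest cell inside, called its *surrogate*. The framework then adds noise shaped by the *sensitivity hull* of the set.

**Gaps in Existing Works and New Challenges.** The error bounds of [1] treat the sensitivity hull as an input. In continual release it is an output of all previous timestamps, so those bounds do not say how the error depends on $\epsilon$, $\delta$ or time. The experiments in [1] show the size of the set levelling off. To our knowledge, it has not been proved to stay bounded even for a lazy simple random walk. There are two obstacles.

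I. One improbable cell far from the others can enter the set. It inflates the hull, and the resulting noise masks the differences among all the probable cells.

II. Cells with the same surrogate produce the same output distribution. A release therefore need not reveal how far the user has drifted from the set.

**Contributions.** Let $L=\log(1/\delta)$. Our bounds hold on $\mathbb Z^d$ at every timestamp after a burn-in of $O(L/\epsilon^2)$ steps. Their constants are independent of $\epsilon$, $\delta$ and time.

First, privacy alone keeps the set large. Under any $\epsilon$-private policy it has $\Omega((L/\epsilon)^d)$ cells with high probability (Theorem 3.1).

Second, the framework is stable and matches this bound. The diameter of its set is $O(L/\epsilon)$, with a stretched exponential tail (Theorem 4.1). This is our main result.

Third, we determine its long-run utility (Theorems 5.1 and 5.2). In the plane, with lengths measured in cells, the results are as follows.

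| Quantity | Order |
|---|---|
| Number of cells in the δ-location set | $L^2/\epsilon^2$ |
| Diameter of the set | $L/\epsilon$ |
| Root mean square error of the released location | $L/\epsilon^2$ |
| Root mean square error of the posterior mean | $\sqrt L/\epsilon$ |

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm or for cardinality, and $p(f)=\sum_xp(x)f(x)$. Positive constants $c,C$ may change from line to line. All constants depend only on $d$ and the parameter $\kappa$ below. Throughout, $0<\epsilon\le1$ and $0<\delta\le\delta_0$, where $\delta_0$ is a sufficiently small constant. The units of length and time are
$$R=L/\epsilon,\qquad \tau=\lceil L/\epsilon^2\rceil .$$

### 2.1 Mobility Model

The true location $X_t\in\mathbb Z^d$ is a Markov chain with public transition matrix $M$ and $X_0=0$.

**Definition 2.1 (Diffusive Model).** $M$ is *diffusive* if, for some $\kappa\ge1$, its jumps have length at most $\kappa$ and, for all $n\ge1$,
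$$M^n(x,y)\le\kappa n^{-d/2}e^{-|x-y|^2/(\kappa n)}\quad\text{for all }x,y,\tag{G1}$$
$$M^n(x,y)\ge\kappa^{-1}n^{-d/2}e^{-\kappa|x-y|^2/n}\quad\text{if }|x-y|\le n/\kappa.\tag{G2}$$

We assume that $M$ is diffusive. For an example, give the undirected edges of the grid, and a loop at each cell, arbitrary weights between two positive constants. The walk that moves in proportion to these weights is diffusive, by Delmotte's theorem [2]. Thus the moving pattern may differ from cell to cell.

Summing (G1) gives
$$\Pr(|X_{s+n}-X_s|>b\mid X_s)\le Ce^{-cb^2/n}.\tag{1}$$
It also gives $\sum_yM^n(x,y)e^{\lambda|x-y|}\le C_1e^{C_1\lambda^2n}$ for $\lambda>0$ and $n\geq0$. Put $\varphi_{a,\lambda}(x)=e^{-\lambda|x-a|}$ for $a\in\mathbb R^d$. The triangle and Jensen inequalities then yield
$$\big(C_1e^{C_1\lambda^2n}\big)^{-1}\varphi_{a,\lambda}\le M^n\varphi_{a,\lambda}\le C_1e^{C_1\lambda^2n}\varphi_{a,\lambda}.\tag{2}$$

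### 2.2 Privacy and Inference Model

Let $\mathcal F_t$ be generated by the releases $Z_0,\dots,Z_{t-1}$. We write $\mathbb E_t$ and $\Pr_t$ for conditioning on it. A *policy* draws $Z_t$, with fresh randomness, from an $\mathcal F_t$-measurable emission density $\psi_t(\cdot\mid X_t)$. It is *$\epsilon$-private* if $\psi_t(z\mid x)\le e^\epsilon\psi_t(z\mid x')$ for all $t,z,x,x'$.

The prior $p_t$ is the law of $X_t$ given $\mathcal F_t$. The posterior $p_t^+$ and the next prior are
$$p_t^+(x)=p_t(x)w_t(x),\qquad w_t(x)=\frac{\psi_t(Z_t\mid x)}{\sum_yp_t(y)\psi_t(Z_t\mid y)},\qquad p_{t+1}=p_t^+M.\tag{3}$$

### 2.3 The Release Framework

**Definition 2.2 (δ-Location Set and Surrogate [1]).** List the cells in decreasing order of $p_t$. The set $S_t$ is the shortest initial segment with mass at least $1-\delta$. Its diameter is $D_t$. The surrogate $\pi_t(x)$ is a cell of $S_t$ nearest to $x$. Ties are broken by any fixed rules.

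The sensitivity hull is $K_t=\operatorname{Conv}(S_t-S_t)$.

**Definition 2.3 (Framework).** The *framework* releases $Z_t=\pi_t(X_t)+N_t$. The noise $N_t$ has density proportional to $e^{-\epsilon\|z\|_{Q_t}}$ on the linear span of $Q_t$. Here $Q_t$ is a symmetric compact convex set, determined by $S_t$, with
$$K_t\subseteq Q_t\subseteq\{z:|z|\le dD_t\}.$$

The planar isotropic mechanism (PIM) is the case $Q_t=K_t$. Its isotropic transformation maps uniform samples to uniform samples, so its output law is that of the $K$-norm mechanism [3]. The Laplace baseline of [1] is the case of an $\ell_1$ ball.

The framework is $\epsilon$-private, because $\pi_t(x)-\pi_t(x')\in Q_t$ for all $x,x'$. In (3) we use its actual emission density, centred at $\pi_t(x)$. The implementation formula in [1, §5.3] centres the density at $x$. The two agree on $S_t$, but only the former gives the observer's true posterior.

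The noise satisfies
$$\mathbb E_tN_t=0,\qquad cD_t^2/\epsilon^2\le\mathbb E_t|N_t|^2\le CD_t^2/\epsilon^2.\tag{4}$$
Indeed, $N_t$ is a uniform point of $Q_t$ times an independent Gamma variable of shape $\dim Q_t+1$ and scale $1/\epsilon$ [3]. For the lower bound, let $w$ be a point of $Q_t$ of largest norm, so $|w|\ge D_t$. The subset $\frac34w+\frac14Q_t$ has relative volume at least $4^{-d}$, and its points have norm at least $|w|/2$.

### 2.4 Likelihood Weights

Fix $s\ge0$ and $n\ge1$. For a path $\omega=(x_s,\dots,x_{s+n})$, let $\Lambda(\omega)=\prod_{i=s}^{s+n-1}w_i(x_i)$. Iterating (3) gives
$$p_{s+n}(x)=\sum_{\omega:\,x_{s+n}=x}p_s(x_s)\prod_{i=s}^{s+n-1}M(x_i,x_{i+1})\;\Lambda(\omega).\tag{5}$$
A *weight* is a convex combination of the $\Lambda(\omega)$ with $\mathcal F_s$-measurable coefficients. For example, $p_{s+n}(x)$ equals $(p_sM^n)(x)$ times a weight. The next lemma is the usual moment bound for composition of private mechanisms [4].

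**Lemma 2.1.** *Under any $\epsilon$-private policy, every weight $W$ satisfies $\mathbb E_sW^k\le e^{k^2n\epsilon^2}$ for real $|k|\ge1$. If $n\epsilon^2\le1$, then also $\mathbb E_s|W-1|^{2d}\le C(\epsilon\sqrt n)^{2d}$.*

*Proof.* By Jensen's inequality it suffices to treat $W=\Lambda(\omega)$. We have $\mathbb E_iw_i(x)=1$ and $|\log w_i(x)|\le\epsilon$. Hoeffding's lemma and Jensen's inequality give $-\epsilon^2/2\le\mathbb E_i\log w_i(x)\le0$, and then $\mathbb E_iw_i(x)^k\le e^{(k^2+|k|)\epsilon^2/2}$. Iterating proves the first claim.

Let $\sigma=\epsilon\sqrt n\le1$. Taking $k=\pm1/\sigma$ gives $\mathbb E_se^{|\log\Lambda|/\sigma}\le2e$. The second claim follows from $|\Lambda-1|\le|\log\Lambda|(1+\Lambda)$ and Cauchy–Schwarz. ∎

## 3 Lower Bound for the δ-Location Set

This section applies to every $\epsilon$-private policy. The idea is that an observer cannot rule out a small translate of the true location.

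**Lemma 3.1 (Shift).** *If $t-s\ge\tau$, $y\in\mathbb Z^d$ and $|y|\le R/(44\kappa)$, then $\Pr_s(X_t+y\notin S_t)\le C\delta^c$.*

*Proof.* Let $n=\lceil L/(22\epsilon^2)\rceil\le\tau$ and $b=\epsilon n/(2\kappa)\ge|y|$. We condition throughout on $\mathcal F_{t-n}$. If $|x-x'|\le b$, then (G1) and (G2) give
$$M^n(x',x)\le\kappa^2e^{n\epsilon^2}M^n(x',x+y).$$
Expand $p_t$ by (5) from time $t-n$. Let $p'$ be the part coming from paths whose endpoints are within distance $b$ of each other. By (1), the remaining part has expected mass
$$\Pr(|X_t-X_{t-n}|>b)\le C\delta^c.$$

Write $p'(x)=q'(x)W'(x)$ and $p_t(x)=q(x)W(x)$. Here $q',q$ are the same sums without $\Lambda$, and $W',W$ are weights. Then $q'(x)\le\kappa^2e^{n\epsilon^2}q(x+y)$. Lemma 2.1 and Cauchy–Schwarz give $\mathbb E[W'(x)^2/W(x+y)]\le e^{10n\epsilon^2}$. Summing over $x$ with $q'(x)>0$,
$$\mathbb E\sum_x\frac{p'(x)^2}{p_t(x+y)}\le\kappa^2e^{11n\epsilon^2}\le C\delta^{-1/2}.$$
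Also $\sum_xp_t(x+y)\mathbf 1\{x+y\notin S_t\}\le\delta$. Another application of Cauchy–Schwarz gives $\mathbb E\sum_xp'(x)\mathbf 1\{x+y\notin S_t\}\le C\delta^{1/4}$. ∎

**Definition 3.1 (Wide Timestamp).** Let $\rho=R/(176\kappa\sqrt d)$ and $m_t=\sum_xp_t(x)\pi_t(x)$. Timestamp $t$ is *wide* if
$$\max_{y\in S_t}\langle y-m_t,v\rangle\ge\rho\quad\text{for every unit vector }v.$$
Equivalently, $\operatorname{Conv}(S_t)$ contains the ball of radius $\rho$ about $m_t$.

**Theorem 3.1 (Lower Bound).** *Consider any $\epsilon$-private policy, and let $t-s\ge\tau$. With $\Pr_s$-probability at least $1-C\delta^c$, timestamp $t$ is wide and $|S_t|\ge cR^d$.*

*Proof.* Let $Y$ be the set of shifts allowed in Lemma 3.1, and put $\beta_y=p_t\{x:x+y\notin S_t\}$. Then $\mathbb E_s\beta_y\le C\delta^c$. By Markov's inequality, both of the following hold with the stated probability:

I. the average of $\beta_y$ over $Y$ is at most $1/2$;

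II. $\beta_y\le1/4$ for the $2d$ coordinate shifts $y=\pm\lfloor R/(44\kappa)\rfloor e_j$.

By I, $|S_t|\ge\sum_{y\in Y}(1-\beta_y)\ge|Y|/2\ge cR^d$.

Given a unit vector $v$, choose a shift in II with $\langle y,v\rangle\ge|y|/\sqrt d\ge2\rho$. This is possible because $R\ge L$ is large. With $p_t$-probability at least $1/2$, both $x$ and $x+y$ lie in $S_t$. For these $x$ we have $\max_{z\in S_t}\langle z-\pi_t(x),v\rangle\ge2\rho$. For every other $x$ this maximum is nonnegative. Averaging over $x$ shows that $t$ is wide. ∎

## 4 Stability of the Release Framework

From now on the policy is that of Definition 2.3.

**Rationale.** We first show that each cell of $S_t$ has appreciable mass near it. The releases separate a distant cell's neighbourhood from the bulk, so distant cells cannot inflate the hull for long. At the remaining timestamps the hull is small and, by Theorem 3.1, usually wide. The surrogates of remote cells then lie well away from the average surrogate, so remote mass decays. We iterate this argument over scales.

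### 4.1 Mass Near a Probable Cell

**Lemma 4.1 (No Spikes).** *Let $t-s\ge\tau$ and $0<u\le1/2$. With $\Pr_s$-probability at least $1-Cu$, every cell $a$ satisfies*
$$p_t(a)\ge u\epsilon^d\quad\Longrightarrow\quad p_t(\varphi_{a,\epsilon})\ge u^{C_2}.\tag{6}$$

*Proof.* Write $\varphi_a=\varphi_{a,\epsilon}$, $k=2d$ and $n_0=\lfloor\epsilon^{-2}\rfloor$. Note that $t-s\ge2n_0$. By (G1) and Young's convolution inequality, every finitely supported signed measure $\nu$ satisfies
$$\|\nu M^n\|_k\le C\|\nu\|_k,\qquad\|\nu M^n\|_\infty\le Cn^{-1/4}\|\nu\|_k.$$

For $i\ge s+n_0$, the probability vector $p_{i-n_0}M^{n_0}$ has entries at most $C\epsilon^d$. Lemma 2.1 therefore gives $(\mathbb E_s\|p_i\|_k^k)^{1/k}\le C\epsilon^{d-1/2}$. For $n\le n_0$ and $i-n\ge s+n_0$, its second claim then gives
$$\mathbb E_s\|p_i-p_{i-n}M^n\|_k\le C\sqrt n\,\epsilon^{d+1/2}.$$

Put $q_n=p_{t-n}M^n$. We have $\|p_t-q_1\|_\infty\le\|p_t-q_1\|_k$ and $q_n-q_{2n}=(p_{t-n}-p_{t-2n}M^n)M^n$. Summing a geometric series gives, for each power of two $n\le n_0$,
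$$\mathbb E_s\|p_t-q_n\|_\infty\le C\epsilon^d(n\epsilon^2)^{1/4}.\tag{7}$$

If $\epsilon>u^4$, then (6) follows from $p_t(\varphi_a)\ge p_t(a)\geq u^{1+4d}$. Otherwise choose a power of two $n$ with $u^8/2<n\epsilon^2\le u^8$. By (7), we have $\|p_t-q_n\|_\infty\le u\epsilon^d/2$ except with probability $Cu$.

Since $n\epsilon^2\le1$, (G1) gives $M^n(x,a)\le Cn^{-d/2}\varphi_a(x)$. Together with (2), this shows that any $a$ with $p_t(a)\ge u\epsilon^d$ then satisfies
$$q_n(\varphi_a)\ge c\,p_{t-n}(\varphi_a)\ge c\,n^{d/2}q_n(a)\ge c\,u^{1+4d}.$$

Each ratio $p_t(\varphi_b)/q_n(\varphi_b)$ is a weight. Lemma 2.1 with exponent $-1$ gives
$$\mathbb E_s\sum_{b\in\epsilon^{-1}\mathbb Z^d}\frac{q_n(\varphi_b)^2}{p_t(\varphi_b)}\le e\,\sup_x\sum_b\varphi_b(x)\le C.$$
So, except with probability $Cu$, every such $b$ has $p_t(\varphi_b)\ge u\,q_n(\varphi_b)^2$. For the $b$ nearest to $a$, the functions $\varphi_a$ and $\varphi_b$ agree within a constant factor. Hence $p_t(\varphi_a)\ge cu^{3+8d}\ge u^{C_2}$. ∎

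Call timestamp $t$ *$\ell$-thick* if $p_t(\varphi_{a,\epsilon})\ge e^{-\ell}$ for all $a\in S_t$. Below, $B_0$ is a sufficiently large constant.

**Lemma 4.2.** *Let $B\ge B_0$. Suppose a ball $U$ of radius $2B^{10}R$ has $p_t(U^c)\le e^{-BL/2}$, and that (6) holds with $u=e^{-\sqrt BL}$. Then $t$ is $\ell$-thick for $\ell=C_2\sqrt BL$, and $D_t\le5B^{10}R$.*

*Proof.* Let $\theta=\min_{a\in S_t}p_t(a)$. By minimality of $S_t$, the cells of probability at most $\theta$ have total mass greater than $\delta$. At least $\delta/2$ of that mass lies in $U$. Hence
$$\theta\ge c\delta(B^{10}L)^{-d}\epsilon^d\ge u\epsilon^d,$$
and (6) gives thickness. For $a\in S_t$ it follows that
$$e^{-\ell}\le e^{-\epsilon\operatorname{dist}(a,U)}+e^{-BL/2}.$$
Thus $\operatorname{dist}(a,U)\le(\ell+1)/\epsilon\le B^{10}R/2$. ∎

### 4.2 Contraction at One Timestamp

For a positive function $f$, define the tilted distribution and its mean surrogate by
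$$p^f(x)=\frac{p(x)f(x)}{p(f)},\qquad m_t(f)=\sum_xp_t^f(x)\pi_t(x).$$
In particular $m_t(1)=m_t$.

**Lemma 4.3 (Test Functions).** *For $a\in\mathbb R^d$ and $\lambda>0$ there is a function $f=f_{a,\lambda}$ with*
$$c\varphi_{a,\lambda}\le f\le\varphi_{a,\lambda},\qquad Mf\le e^{C\lambda^2}f.\tag{8}$$
*For every distribution $p$, it satisfies*
$$\sum_xp^f(x)|x-a|\le\lambda^{-1}\log\frac1{p(f)}.\tag{9}$$

*Proof.* Let $\beta=e^{-2C_1\lambda^2}$ and
$$f=\frac{1-\beta}{2C_1}\sum_{n\ge0}\beta^nM^n\varphi_{a,\lambda}.$$
Then $\beta Mf\le f$. The two-sided bound follows from (2), since $\frac{1-\beta}{1-\beta^{1/2}}\le2$ and $\frac{1-\beta}{1-\beta^{3/2}}\ge\frac23$. Finally, $\sum_xp^f(x)e^{\lambda|x-a|}\le1/p(f)$, and Jensen's inequality gives (9). ∎

**Lemma 4.4 (Contraction).** *Let $f,g$ be positive functions and $0<\gamma\le1/2$. If $D_t>0$, then*
$$\mathbb E_t\big[p_t^+(f)^\gamma p_t^+(g)^{1-\gamma}\big]\le p_t(f)^\gamma p_t(g)^{1-\gamma}\left(1-c\gamma\epsilon^2\frac{|m_t(f)-m_t(g)|^2}{D_t^2}\right).$$
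*If $D_t=0$, then $p_t^+=p_t$.*

*Proof.* If $D_t=0$, the release does not depend on $X_t$. Otherwise let $\psi_f=\sum_xp_t^f(x)\psi_t(\cdot\mid x)$. The release has density $\psi_1$, and $p_t^+(f)=p_t(f)\psi_f(Z_t)/\psi_1(Z_t)$. So the left side equals $p_t(f)^\gamma p_t(g)^{1-\gamma}\int\psi_f^\gamma\psi_g^{1-\gamma}$.

Put $h^2=\int(\sqrt{\psi_f}-\sqrt{\psi_g})^2$. By the weighted AM–GM inequality,
$$\int\psi_f^\gamma\psi_g^{1-\gamma}\le\int\Big(2\gamma\sqrt{\psi_f\psi_g}+(1-2\gamma)\psi_g\Big)=1-\gamma h^2.$$
Fix $x_0\in S_t$. By (4) and Cauchy–Schwarz,
$$|m_t(f)-m_t(g)|=\Big|\int(z-x_0)(\psi_f-\psi_g)\Big|\le h\Big(2\int|z-x_0|^2(\psi_f+\psi_g)\Big)^{1/2}\le\frac{ChD_t}\epsilon.$$
Combining the two displays proves the claim. ∎

### 4.3 Time Spent with a Large Hull

**Lemma 4.5 (Occupation).** *There is a constant $\ell_0\geq2$ such that, for $\ell\ge\ell_0$, $r\ge100\ell/\epsilon$ and all $s,T$,*
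$$\mathbb E_s\#\{t\in[s,s+T):t\text{ is }\ell\text{-thick and }r\le D_t<2r\}\le\frac{C\ell}{\epsilon^2}\Big(1+\frac{T\ell}{r^2}\Big).$$

*Proof.* Choose $\ell_0$ so that any set of diameter less than $2r$ is covered by at most $e^{\ell_0}/2$ balls of radius $r/100$ centred in the set. Require also that $e^{-\ell_0}$ is at most the constant $c$ in (8). Set $\gamma=1/\ell$, $f_a=f_{a,100\ell/r}$ and $g_b=f_{b,100\ell_0/r}$. Define the potential
$$\Phi(p)=r^{-2d}\iint_{|a-b|\le3r}p(f_a)^\gamma p(g_b)^{1-\gamma}\,da\,db.$$

The integrand is at most $p(f_a)+p(g_b)$. Both $\int p(f_a)\,da$ and $\int p(g_b)\,db$ are at most $Cr^d$. Hence $0\le\Phi\le C$. By (8), a Markov transition satisfies
$$\Phi(pM)\le e^{C(\gamma\ell^2+\ell_0^2)/r^2}\Phi(p)\le\Phi(p)+C\ell/r^2.\tag{10}$$
By Lemma 4.4, a release never increases the integrand in conditional expectation.

Now let $t$ be one of the counted timestamps. Some ball of radius $r/100$, centred at $b_0\in S_t$, has mass at least $e^{-\ell_0}$. Some $a_0\in S_t$ has $|a_0-b_0|\ge r/2$. Take any $a,b$ within $r/100$ of $a_0,b_0$, respectively. Using thickness and $100\ell/r\le\epsilon$, we get
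$$p_t(f_a)\ge e^{-3\ell},\qquad p_t(g_b)\ge e^{-4\ell_0}.$$
So the integrand at $(a,b)$ is at least a positive constant.

By (9), the two tilted distributions have mean distances at most $r/20$ from $a_0$ and $b_0$, respectively. Since $|\pi_t(x)-y|\le2|x-y|$ for $y\in S_t$, it follows that
$$|m_t(f_a)-m_t(g_b)|\ge r/2-r/5.$$
These pairs $(a,b)$ have measure $cr^{2d}$, and $D_t<2r$. Lemma 4.4 therefore gives
$$\mathbb E_t\Phi(p_t^+)\le\Phi(p_t)-c\epsilon^2/\ell.$$
Sum over $t$, using (10) and $0\le\Phi\le C$. ∎

The exponent $\gamma=1/\ell$ is what makes the final bound sharp. It lets mass $e^{-\ell}$ register in the potential, while the transition costs only $\ell/r^2$.

### 4.4 Localization

Call a distribution *$B$-localized* if some ball of radius $B^{10}R$ has mass at least $1-e^{-BL}$.

**Lemma 4.6 (Change of Scale).** *Let $B\ge B_0$ be an integer and $T=B^4\tau$. If $p_s$ is $B$-localized, then $p_{s+T}$ is $\sqrt B$-localized with $\Pr_s$-probability at least $1-Ce^{-cB}$.*

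*Proof.* Condition on $\mathcal F_s$. Let $U$ be the localizing ball with its radius doubled. Call $t$ *confined* if $p_t(U^c)\le e^{-BL/2}$. Call $t$ *good* if it is wide and $D_t<BR$.

**Step 1: at least half of the timestamps are good.** For $s\le t\le s+T$, (1) gives
$$\mathbb E_sp_t(U^c)\le e^{-BL}+Ce^{-cB^{16}L}\le2e^{-BL}.$$
So each such $t$ is unconfined with probability at most $2e^{-BL/2}$. Except with probability $Ce^{-BL/2}$, timestamp $s+T$ is confined and at most $T/8$ timestamps of $[s,s+T)$ are unconfined.

Split $[s,s+T)$ into $B$ blocks of length $B^3\tau$. Condition on the history at the start of a block. We bound the expected fraction of its timestamps that are confined but not good.

Discard its first $\tau$ timestamps. Each later one fails to be wide with probability at most $C\delta^c$, by Theorem 3.1. It fails (6), with $u=e^{-\sqrt BL}$, with probability at most $Ce^{-\sqrt B}$. By Lemma 4.2, every remaining timestamp that is confined but not good is $\ell$-thick with $\ell=C_2\sqrt BL$, and has $BR\le D_t\le5B^{10}R$.

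Apply Lemma 4.5 at the $O(\log B)$ scales $r=2^jBR$ in this range. The expected fraction is at most
$$B^{-3}+C\delta^c+Ce^{-\sqrt B}+CB^{-5/2}\log B+C/B\le1/8,$$
by the choice of $\delta_0$ and $B_0$. By Azuma's inequality over the $B$ blocks, the overall fraction is at most $3/8$, except with probability $e^{-cB}$. Hence at least $T/2$ timestamps are good, except with probability $Ce^{-cB}$.

**Step 2: mass that is often far from the set decays.** Fix $a\in\mathbb R^d$. Let $\lambda=\epsilon/B^2$ and $f=f_{a,\lambda}$, so that $T\lambda^2\le2L$. Call $t$ *$a$-far* if it is good and $\operatorname{dist}(a,S_t)\ge B^5R/4$.

Suppose that $t$ is $a$-far and $p_t(f)\ge e^{-BL}$. Fix $x_0\in S_t$, put $v=(a-x_0)/|a-x_0|$, and let $y$ maximize $\langle\cdot,v\rangle$ on $S_t$. For every $x$, expanding $|x-\pi_t(x)|^2\le|x-y|^2$ about $x_0$ gives $\langle x-x_0,y-\pi_t(x)\rangle\le D_t^2/2$. Therefore
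$$\langle a-x_0,y-\pi_t(x)\rangle\le D_t^2/2+|x-a|D_t.$$
Average this under $p_t^f$. By (9), the mean of $|x-a|$ is at most $B^3R$, so
$$\langle v,y-m_t(f)\rangle\le\frac{2B^4R^2}{B^5R/4}\le\rho/2.$$
Since $t$ is wide, $\langle v,y-m_t\rangle\ge\rho$. Thus $|m_t(f)-m_t|\ge\rho/2$. Lemma 4.4 with $g=1$ and $\gamma=1/2$ now gives
$$\mathbb E_t\sqrt{p_t^+(f)}\le e^{-\eta}\sqrt{p_t(f)},\qquad\eta=c\epsilon^2/B^2.$$

Let $n_t$ count the $a$-far timestamps in $[s,t)$. Let $\sigma$ be the first $t\ge s$ with $p_t(f)<e^{-BL}$. By the last display, Lemma 4.4 and (8), the process
$$\sqrt{p_t(f)}\,\exp\big(\eta n_t-C\lambda^2(t-s)\big),$$
stopped at $\sigma$, is a supermartingale with initial value at most $1$. On the event $\{\sigma>s+T,\ n_{s+T}\ge T/4\}$, its final value is at least
$$\exp(-BL/2+cB^2L-CL)\ge e^{BL}.$$
That event therefore has probability at most $e^{-BL}$.

The process $p_t(f)e^{-C\lambda^2t}$ is also a supermartingale. Hence $\mathbb E_s[p_{s+T}(f);\,\sigma\le s+T]\le e^{-BL+CL}$. Combining the two cases with Markov's inequality,
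$$\Pr\nolimits_s\big(n_{s+T}\ge T/4\text{ and }p_{s+T}(f)>e^{-BL/2}\big)\le2e^{-BL/4}.\tag{11}$$

**Step 3: the surviving mass lies in one ball.** Cover $U$ by at most $CB^{10d}$ balls of radius $R$. Call such a ball, and its centre $a$, *heavy* if $p_{s+T}(f_{a,\lambda})>e^{-BL/2}$. By (11) and a union bound, except with probability $Ce^{-cB}$, every heavy $a$ has fewer than $T/4$ timestamps that are $a$-far. Assume this event and those of Step 1.

Any two heavy centres share a good timestamp that is far for neither. They are therefore within $B^5R/2+BR$ of each other. So all heavy balls lie in one ball of radius $B^5R$.

On the ball of radius $R$ about $a$ we have $f_{a,\lambda}\ge ce^{-L}$. The mass outside the heavy balls is thus at most
$$CB^{10d}e^{L-BL/2}+e^{-BL/2}\le e^{-\sqrt BL}.$$
Hence $p_{s+T}$ is $\sqrt B$-localized. ∎

**Theorem 4.1 (Stability).** *For the framework, every $t\ge\tau$ and every $A\ge1$,*
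$$\Pr\big(D_t+|X_t-\pi_t(X_t)|>AL/\epsilon\big)\le C\exp(-cA^{1/20}).$$

*Proof.* Fix a horizon $t_1$, and let $F(B)=\max_{t\le t_1}\Pr(p_t\text{ is not }B\text{-localized})$. We claim that, for integers $B\ge B_0$,
$$F(\sqrt B)\le F(B)+Ce^{-cB}.\tag{12}$$
For $t\ge B^4\tau$, apply Lemma 4.6 with $s=t-B^4\tau$. For smaller $t$, (1) gives $\Pr(|X_t|>B^5R)\le Ce^{-cB^6L}$, and Markov's inequality suffices.

Jumps are bounded, so $F(B)=0$ for all large $B$. Applying (12) at $B^2,B^4,B^8,\dots$ gives $F(B)\le Ce^{-cB}$, with constants independent of $t_1$.

Suppose $p_t$ is $B$-localized. The localizing ball meets $S_t$, because their masses sum to more than $1$. So $|X_t-\pi_t(X_t)|\le2B^{10}R$, except with conditional probability $e^{-BL}$. If (6) also holds with $u=e^{-\sqrt BL}$, then $D_t\le5B^{10}R$ by Lemma 4.2. By Lemma 4.1, the sum in the theorem therefore exceeds $7B^{10}R$ with probability at most $Ce^{-c\sqrt B}$. Take $B=\lfloor(A/7)^{1/10}\rfloor$, and enlarge $C$ to cover small $A$. ∎

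## 5 Long-Run Utility

### 5.1 Size of the Set and Error of the Release

**Theorem 5.1.** *For the framework and every $t\ge\tau$,*
$$\mathbb ED_t=\Theta(L/\epsilon),\qquad\mathbb E|S_t|=\Theta\big((L/\epsilon)^d\big),\qquad\sqrt{\mathbb E|Z_t-X_t|^2}=\Theta(L/\epsilon^2).$$
*No $\epsilon$-private policy improves either of the first two quantities by more than a constant factor.*

*Proof.* Theorems 3.1 and 4.1 give $\mathbb ED_t^k=\Theta(R^k)$ for each fixed $k\ge1$. The size bound and the optimality claim follow from Theorem 3.1 and $|S_t|\le C(1+D_t)^d$.

We have $X_t\ne\pi_t(X_t)$ with probability at most $\delta$. So Cauchy–Schwarz and Theorem 4.1 give
$$\mathbb E|X_t-\pi_t(X_t)|^2\le C\sqrt\delta\,R^2\le C/\epsilon^2.\tag{13}$$
Finally, $\mathbb E|Z_t-X_t|^2=\mathbb E|N_t|^2+\mathbb E|X_t-\pi_t(X_t)|^2$, and (4) applies. ∎

### 5.2 Error of Location Inference

Let $\hat X_t=\mathbb E[X_t\mid Z_0,\dots,Z_t]$. This is the estimate of least mean square error available to a service provider or an adversary.

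**Theorem 5.2.** *For the framework and every $t\ge3\tau$,*
$$\sqrt{\mathbb E|\hat X_t-X_t|^2}=\Theta(\sqrt L/\epsilon).$$

*Proof.* **Upper bound.** Let $t\ge2\tau$ and $Y=X_{t-\tau}$. For $t-\tau\le i\le t$, put $V_i=\mathbb E|Y-\mathbb E_iY|^2$. This sequence is nonincreasing. For $i<t$, put
$$G_i=\mathbb E\langle Y-\mathbb E_iY,\ Z_i-\mathbb E_iZ_i\rangle.$$
The noise is centred and conditionally independent of $Y$. So (1) and (13) give
$$G_i=V_i+\mathbb E\langle Y-\mathbb E_iY,\ \pi_i(X_i)-Y\rangle\ge\tfrac12V_i-\tfrac12\mathbb E|\pi_i(X_i)-Y|^2\ge\tfrac12V_i-C_3\tau.$$
On the other hand, (4) and Theorem 4.1 give
$$G_i=\mathbb E\langle\mathbb E_{i+1}Y-\mathbb E_iY,\ Z_i-\mathbb E_iZ_i\rangle\le C\tau\sqrt{V_i-V_{i+1}}.$$

If $V_t>4C_3\tau$, these bounds imply $V_i-V_{i+1}\ge cV_i^2/\tau^2$ at all $\tau$ steps. Then $1/V_{i+1}-1/V_i\ge c/\tau^2$, and summing gives $V_t\le\tau/c$. In either case $V_t\le C\tau$. With (1),
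$$\mathbb E|X_t-\hat X_t|^2\le\mathbb E|X_t-\mathbb E_tX_t|^2\le C\tau\qquad(t\ge2\tau).\tag{14}$$

**Lower bound.** Let $i\ge2\tau$, and let $X_i'$ be an independent copy of $X_i$ given $\mathcal F_i$. Two densities whose log ratio is at most $\alpha$ in absolute value have relative entropy at most $\alpha^2/2$, as in Lemma 2.1. By convexity of relative entropy,
$$I(X_i;Z_i\mid\mathcal F_i)\le\frac{\epsilon^2}2\,\mathbb E\|\pi_i(X_i)-\pi_i(X_i')\|_{Q_i}^2.$$
This norm is always at most $1$. At a wide timestamp, $Q_i$ contains the ball of radius $\rho$, so the norm is at most the Euclidean norm divided by $\rho$. Theorem 3.1, (13) and (14) now give
$$I(X_i;Z_i\mid\mathcal F_i)\le C\epsilon^2(\tau/\rho^2+\delta^c)\le C/\tau.$$

Let $t\geq3\tau$ and $Y=X_{t-\tau}$. By (G1), $H(X_t\mid Y,\mathcal F_{t-\tau})\ge\frac d2\log\tau-C$. Given $\mathcal F_i$, the release $Z_i$ depends on the trace only through $X_i$. Hence $I(X_t;Z_i\mid Y,\mathcal F_i)\le I(X_i;Z_i\mid\mathcal F_i)$. Summing over $t-\tau\le i\le t$ yields
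$$H(X_t\mid\mathcal F_{t+1})\ge\tfrac d2\log\tau-C.$$
Add an independent uniform point of the unit cube to $X_t$, and apply the Gaussian maximum entropy bound. This shows that the left side is at most $\frac d2\log\big(C(1+\mathbb E|X_t-\hat X_t|^2)\big)$. Since $\tau\ge L$ is large, $\mathbb E|X_t-\hat X_t|^2\ge c\tau$. ∎

### 5.3 Discussion

**Impact of $\epsilon$.** For a fixed hull the noise scales as $1/\epsilon$. In the closed loop the hull contributes a second factor $1/\epsilon$. Filtering removes one of these factors. The distance between released and true locations therefore overstates the protection against an adversary who filters. A provider can use $\hat X_t$ in place of $Z_t$ at no privacy cost.

**Impact of $\delta$.** At $\delta=0$, the set is the whole support of $M^t(0,\cdot)$. By (G2) and (4), the error then grows like $t/\epsilon$. Any small positive $\delta$ stops this growth, at a price only logarithmic in $1/\delta$.

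**Impact of the Mobility Model.** Some assumption on $M$ is necessary. Suppose the user enters an absorbing cell with probability $1-\delta$, and otherwise walks away along a ray. Then $S_t$ is the absorbing cell for all $t\ge1$. The releases carry no information, and the error is unbounded.

## 6 Related Works

### 6.1 Location Privacy

The δ-location set, the surrogate, the sensitivity hull and PIM are due to Xiao and Xiong [1], as is the experimental observation that the set levels off. PIM builds on Hardt and Talwar [3]. Awan and Slavković [5] showed that the hull is the best norm ball for a $K$-norm mechanism. These error analyses, and later ones for δ-location sets such as [6], take the set or hull as given.

Bayesian post-processing of a released location is known as remapping [7, 8]. Theorem 5.2 determines its gain in this closed loop. Benvenuti and Hale [9] bound the deviation of private Markov trajectories under a different privacy notion, with a mechanism that is not calibrated to the observer's belief.

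### 6.2 Filtering with Feedback

Differentially private Kalman filtering [10, 11] gives steady-state errors for linear systems with noise calibrated in advance. Adaptive quantizers [12, 13, 14] have a feedback between range and accuracy similar to ours. Their zooming rules are designed for stability, whereas our range is a level set of a nonlinear filter and need not be connected.

Feedback through the receiver's posterior goes back to Horstein [15]. Proving concentration by supermartingales of posterior masses is an idea from noisy search [16]. Lemma 4.4 uses the standard comparison of means with Hellinger distance. The new steps are the shift bound, the occupation bound for the hull, and the localization argument that combines them.

## 7 Conclusion and Future Work

For diffusive mobility, calibrating noise to the δ-location set is stable. The set has diameter of order $\log(1/\delta)/\epsilon$, the smallest that privacy allows. The released location has error of order $\log(1/\delta)/\epsilon^2$, and the best inference has the square root of that error.

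Our constants, including $\delta_0$, are not computed, so the results give scaling laws and not numerical predictions for a dataset. They assume a correct mobility model and the exact update (3). The leading constants remain open, as does stability under a misspecified model or under the update that ignores the surrogate.
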